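# Sparse Enclosing Ellipsoids of Sparse Convex Sets: The Exponents 1/4 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ellipsoidal enclosing method of Kojima and Yamashita exploits sparsity by requiring the shape matrix to have the same chordal pattern as the constraints. This paper determines the cost of that requirement for convex bodies in $\mathbb{R}^n$. The cost is measured by the $n$th root of the volume ratio between the best sparse enclosing ellipsoid and the minimum volume enclosing ellipsoid, and it never exceeds $\sqrt n$. For cliques of size at most $w$, its worst-case value is $n^{1/4+o(1)}$ if $w\ge3$ and $\log w=o(\sqrt{\log n})$, and $n^{1/2-o(1)}$ if $\log w/\sqrt{\log n}\to\infty$. We also show that for every fixed $d$ there are polytopes with cliques of size 3 on which every shape matrix with at most $dn$ nonzero entries, wherever they are placed, loses a positive power of $n$ that depends on $d$. The lower bounds hold however the ellipsoid is computed.

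## 1 Introduction

For $z\in\mathbb{R}^n$ and a positive definite *shape matrix* $M$, let
$$\mathcal E(z,M)=\{x\in\mathbb{R}^n:(x-z)^TM(x-z)\le1\}.$$
Every convex body $F$ (a compact convex set with nonempty interior) has a minimum volume enclosing ellipsoid $\mathrm{MVEE}(F)$ [3, 11]. Semidefinite relaxations for small enclosing ellipsoids of sets given by inequalities have been studied in [7, 8, 10]. They become expensive as $n$ grows.

Kojima and Yamashita [4] proposed to fix the shape in advance and to compute only the center and the size. When the constraints have a chordal sparsity pattern, they give the shape matrix the same pattern [4, Sections 3.3 and 4.1]. The computation then fits into sparse relaxations such as that of [12]. The resulting ellipsoid can be too large for two reasons: the relaxation may be inexact, and no sparse shape may fit $F$. A stronger relaxation addresses only the first.

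The purpose of this paper is to quantify the second. We allow the best sparse shape, the best center and the exact size. For an ellipsoid $\mathcal E\supset F$ we put
$$\operatorname{loss}(\mathcal E)=\left(\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathrm{MVEE}(F)}\right)^{1/n}.$$
This is the ratio of the geometric means of the semiaxes.

Classical theory gives a loss of at most $n$ for a sparse polytope. Indeed, the shape matrix of its largest inscribed ellipsoid is a combination of outer products of facet normals, and the dilation of that ellipsoid by $n$ encloses the polytope. The closest other work known to us concerns the computation of optimal axis-aligned ellipsoids [6] and determinant-maximizing matrix completions [2]. We know of no earlier analysis of the loss for chordal patterns.

We prove that the loss is at most $\sqrt n$ for every chordal pattern, and that cliques of size 3 can already force a loss of order $(n/\log n)^{1/4}$. The worst-case exponent stays at $1/4$ for cliques of size up to $\exp(o(\sqrt{\log n}))$. It exceeds $1/2-\varepsilon$ for cliques of size $\exp(C_\varepsilon\sqrt{\log n})$. Spending any fixed number of nonzero entries per variable, in arbitrary positions, still leaves a polynomial loss. In contrast, John's rounding factor $n$ is unaffected by sparsity, and centrally symmetric bodies with cliques of size $w$ lose at most $5\sqrt w$.

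Section 2 expresses the loss through covariance matrices and states the main results. Section 3 proves the upper bounds. Its main step constructs a random point that lies deep inside the projection of $F$ to any given block of variables with probability about $n^{-1/2}$. Section 4 gives the examples, and extends the one of order $(n/\log n)^{1/4}$ to the lifted ellipsoids of [4, Theorem 3.1].

## 2 Main results

### 2.1 Notation and symbols

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. For $S\subset[n]$, we write $x_S$ and $F_S$ for the coordinate projections of $x$ and $F$.

Let $G$ be a graph on $[n]$. Single vertices count as cliques. A symmetric matrix $M$ is *$G$-sparse* if $M_{ij}=0$ for all distinct nonadjacent $i,j$. A convex body $F$ is *$G$-sparse* if
$$F=\{x:x_C\in F_C\text{ for every clique }C\}.$$
Equivalently, $F$ is described by constraints each of which involves the variables of one clique. Such a body has the following property.

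**Gluing.** Suppose that all neighbors of $A\subset[n]$ lie in $A\cup S$, and that $x,x'\in F$ agree on $S$. Then the vector equal to $x$ on $A$ and to $x'$ elsewhere belongs to $F$.

This holds because every clique meeting $A$ is contained in $A\cup S$.

Let $\mathcal P(S)$ be the cone of affine functions that depend only on $x_S$ and are nonnegative on $F$. By separation, $x_S\in F_S$ if and only if $\ell(x)\ge0$ for all $\ell\in\mathcal P(S)$.

We write $\lambda(F,G)$ for the smallest loss of an enclosing ellipsoid with a $G$-sparse shape matrix. Let $\Lambda(n,w)$ be the supremum of $\lambda(F,G)$ over chordal graphs $G$ on $[n]$ with cliques of size at most $w$, and over $G$-sparse convex bodies $F$.

### 2.2 A covariance formulation

The next lemma is the sparse form of the classical duality between enclosing ellipsoids and optimal designs [3, 11]. Compare also [2].

**Lemma 2.1.** *Let $F$ be a convex body and $G$ a graph. There is an enclosing ellipsoid $\mathcal E(z,M)$ of least volume among those with $G$-sparse $M$. Put $\Sigma=(nM)^{-1}$. Some finitely supported probability measure $\mu$ on $F$ has mean $z$ and a covariance matrix that agrees with $\Sigma$ on $C\times C$ for every clique $C$.*

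*Proof:* Since $F$ contains a ball, the feasible matrices $M$ are bounded. Those with determinant at least a given positive number form, with their feasible centers, a compact set. Hence a minimizer exists.

John's multiplier rule for a compact family of smooth constraints [3] gives contact points $x^k\in F$ and multipliers $\alpha_0,\alpha_k\ge0$, finitely many and not all zero, with two properties. First, $\sum_k\alpha_kM(x^k-z)=0$. Second,
$$\sum_k\alpha_k(x^k-z)(x^k-z)^T-\alpha_0M^{-1}$$
is orthogonal to every $G$-sparse matrix. Pairing with $M$ gives $\sum_k\alpha_k=n\alpha_0$, so $\alpha_0>0$. Give $x^k$ the mass $\alpha_k/(n\alpha_0)$. ∎

Let $V(F)$ be the maximum of $\det\operatorname{Cov}\nu$ over probability measures $\nu$ on $F$. If $F\subset\mathcal E(z,M)$, then
$$\operatorname{Trace}(M\operatorname{Cov}\nu)\le1\tag{1}$$
for every such $\nu$. The arithmetic-geometric mean inequality gives $n^nV(F)\det M\le1$. Equality holds for $\mathrm{MVEE}(F)$, by Lemma 2.1 for the complete graph. Therefore
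$$\operatorname{loss}(\mathcal E(z,M))^{-2n}=n^nV(F)\det M,\qquad \lambda(F,G)^{2n}=\frac{\det\Sigma}{V(F)}.\tag{2}$$

### 2.3 The worst-case loss

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$ and $w\ge1$.*

*(i) $\Lambda(n,w)\le\sqrt n$.*

*(ii) $\Lambda(n,w)\le n^{1/4}\exp\!\big(C\,[\log n\cdot\log(w\log n)]^{2/3}\big)$.*

*(iii) $\Lambda(n,3)\ge c\,(n/\log n)^{1/4}$.*

*Moreover:*

*(iv) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\Lambda(n,w)\ge n^{1/2-\varepsilon}$ whenever $n$ is sufficiently large and $w\ge\exp(C_\varepsilon\sqrt{\log n})$.*

*The lower bounds are attained by polytopes.*

In particular, for $w=w(n)\ge3$,
$$\Lambda(n,w)=\begin{cases}n^{1/4+o(1)}&\text{if }\log w/\sqrt{\log n}\to0,\\ n^{1/2-o(1)}&\text{if }\log w/\sqrt{\log n}\to\infty.\end{cases}$$

The second theorem allows the pattern of the shape matrix to be chosen freely.

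**Theorem 2.3.** *For every positive integer $d$ there is $\varepsilon>0$ with the following property. For all sufficiently large $n$, there are a chordal graph $G$ on $[n]$ with cliques of size at most 3 and a full-dimensional $G$-sparse polytope such that every enclosing ellipsoid whose shape matrix has at most $dn$ nonzero entries has loss at least $n^\varepsilon$.*

## 3 Upper bounds

Throughout this section, $G$ is chordal with cliques of size at most $w$, the body $F$ is $G$-sparse, and $\mathcal E(\bar z,M)$, $\Sigma$ and $\mu$ are given by Lemma 2.1. By (2), an upper bound on the loss follows from a measure on $F$ with a large covariance determinant.

### 3.1 Rounding and symmetric bodies

**Lemma 3.1.** *(i) If $u^T\Sigma^{-1}u\le1/n$, then $\bar z+u\in F$. Thus $\mathcal E(\bar z,M)$, shrunk about its center by the factor $n$, lies in $F$.*

*(ii) If $F=-F$, then $\lambda(F,G)\le5\sqrt w$.*

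*Proof:* (i) Let $C$ be a clique, and write $\ell\in\mathcal P(C)$ as $\ell(x)=\ell(\bar z)+a^T(x-\bar z)$. Its variance under $\mu$ is $\sigma^2=a^T\Sigma a$. On $F$ we have $a^T(x-\bar z)\le\sqrt n\,\sigma$. Hence
$$0\le\mathbb E_\mu\big[\ell(x)\big(\sqrt n\,\sigma-a^T(x-\bar z)\big)\big]=\sqrt n\,\sigma\,\ell(\bar z)-\sigma^2.$$
It follows that $\ell(\bar z)\ge\sigma/\sqrt n\ge|a^Tu|$, so $\ell(\bar z+u)\ge0$.

(ii) For $a$ supported on $C$, symmetry gives $\max_Fa^Tx\ge(a^T\Sigma a)^{1/2}$. So $F_C$ contains $\{x_C:x_C^T\Sigma_{CC}^{-1}x_C\le1\}$. By Markov's inequality, a centered Gaussian vector with covariance $\Sigma/(2w)$ satisfies each of these conditions with probability at least $1/2$.

A chordal graph has at most $n$ maximal cliques. Royen's theorem [9] states that a centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Thus $F$ has measure at least $2^{-n}$. Bounding the density gives $\operatorname{vol}F\ge2^{-n}(\pi/w)^{n/2}\sqrt{\det\Sigma}$. On the other hand, $\operatorname{vol}\mathcal E(\bar z,M)\le(2\pi e)^{n/2}\sqrt{\det\Sigma}$. The loss is therefore at most $2\sqrt{2ew}$. ∎

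### 3.2 Proof of Theorem 2.2 (i)

Since $G$ is chordal, we can number its vertices so that the earlier neighbors $N_i$ of each $i$ form a clique. Let $h_i$ be the residual of $x_i$ after projection in $L^2(\mu)$ onto the affine functions of $x_{N_i}$, and let $\sigma_i^2=\mathbb E_\mu h_i^2$.

The set $N_i\cup\{i\}$ is a clique, so $\sigma_i^2$ can be computed from $\Sigma$. Using all earlier variables in that computation could only decrease the residual. Hence $0<\det\Sigma\le\prod_i\sigma_i^2$.

The positive and negative parts $h_i^\pm$ have the same mean $\beta$, and $0<\beta\le\sigma_i/2$. The points $x^\pm=\mathbb E_\mu[h_i^\pm x]/\beta$ lie in $F$. They agree on $N_i$, and $x_i^+-x_i^-=\sigma_i^2/\beta\ge2\sigma_i$.

Let $A$ be the component of $i$ in the subgraph induced on $\{i,\dots,n\}$. Every neighbor $j<i$ of $A$ lies in $N_i$. To see this, take a shortest path from $i$ to $j$ whose interior vertices exceed $i$. If it had interior vertices, the two path neighbors of the largest one would be adjacent, which would shorten it.

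By gluing, we may therefore replace $x^-$ by a point that agrees with $x^+$ outside $A$. We obtain two points of $F$ whose difference $d^i$ vanishes in coordinates $1,\dots,i-1$ and satisfies $d^i_i\ge2\sigma_i$.

Choose $i$ uniformly, and then one of its two points uniformly. The covariance of the result is at least $(4n)^{-1}\sum_id^i(d^i)^T$. The matrix $(d^1,\dots,d^n)$ is triangular, so $V(F)\ge n^{-n}\prod_i\sigma_i^2\ge n^{-n}\det\Sigma$. Now apply (2). ∎

### 3.3 A hierarchy of blocks

The argument above moves one coordinate at a time. We will move about $\sqrt n$ blocks of coordinates at once.

We first renumber the vertices by the standard argument that bounds pathwidth in terms of treewidth [5]. A clique tree of $G$ has a clique whose removal leaves components of size at most $n/2$. List this clique first, and then list each component recursively. The recursive pieces that straddle a given position are nested. Hence every initial segment has at most $p=\lceil w\log_2(2n)\rceil$ vertices with a neighbor outside the segment.

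Cut the list into consecutive blocks $I_1,\dots,I_N$ of length $p\lceil\log n\rceil$, the last possibly shorter. Let $S_j$ consist of the vertices of $I_1\cup\dots\cup I_j$ with a neighbor in a later block. Then $|S_j|\le p$ and $S_0=S_N=\emptyset$. For an interval $J=\{a+1,\dots,b\}$, define
$$\partial J=S_a\cup S_b,\qquad A_J=(I_{a+1}\cup\dots\cup I_b)\setminus S_b,\qquad B_J=A_J\cup\partial J.$$
The definitions give three facts.

- (a) All neighbors of $A_J$ lie in $B_J$.
- (b) If $J'\subset J$, then $B_{J'}\subset B_J$.
- (c) If $J\cap J'=\emptyset$, then $A_J\cap B_{J'}=\emptyset$.

Put $W=p\lceil\log n\rceil+2p+1$. Every $\partial J$ has fewer than $W$ elements, and so does $B_J$ when $|J|=1$. At most $(N-1)p\le n/\log n$ vertices lie outside all the sets $A_J$ with $|J|=1$.

Fix an integer $D\ge1$ and put $K=\lceil N^{1/D}\rceil\le2n^{1/D}$. Form a tree of intervals with root $[N]$, partitioning each interval into at most $K$ children, so that the leaves are the singletons and all have depth $D$.

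### 3.4 A random deep point

We use a familiar consequence of Auerbach's choice of basis, also known as a barycentric spanner [1].

**Lemma 3.2.** *A finite subset $\mathcal V$ of a vector space of dimension at most $W$ contains $v_1,\dots,v_k$, with $k\le W$, such that $f(v)\le\sum_jf(v_j)$ for every $v\in\mathcal V$ and every linear functional $f$ that is nonnegative on $\mathcal V$.*

*Proof:* Choose from $\mathcal V$ a basis of its span with the largest absolute determinant. By Cramer's rule, each $v\in\mathcal V$ has coordinates in $[-1,1]$. ∎

Let $\mathcal X$ be the support of $\mu$, and let $t:\mathcal X\to(0,1)$. We say that $z\in F$ *carries $t$ on $S$* if
$$\ell(z)\ge t(x)\ell(x)\quad\text{for all }x\in\mathcal X\text{ and }\ell\in\mathcal P(S).$$
The next lemma offers two ways to pass this property from an interval to its children. We can serve one child at a small cost, or all children at a cost that is small on average.

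**Lemma 3.3.** *Suppose that $z$ carries $t$ on $S$. Let $T_1,\dots,T_k$, with $k\le K$, be sets of fewer than $W$ vertices, and let $\pi$ be a probability measure on $\mathcal X$. There are points $z^1,\dots,z^k,z^*\in F$, all agreeing with $z$ on $S$, and functions $r_i:\mathcal X\to[1,2KW]$ such that for every $i$:*

*(i) $z^i$ carries $t/W$ on $T_i$;*

*(ii) $z^*$ carries $t/r_i$ on $T_i$, and $\mathbb E_\pi r_i\le2W$.*

*Proof:* For $x\in\mathcal X$, separation shows that $(z_S-t(x)x_S)/(1-t(x))\in F_S$. So there is $x'\in F$ such that $y(x)=t(x)x+(1-t(x))x'$ agrees with $z$ on $S$. Every affine $\ell$ that is nonnegative on $F$ satisfies $\ell(y(x))\ge t(x)\ell(x)$.

Apply Lemma 3.2 to the vectors $(1,y(x)_{T_i})$, and let $z^i$ be the average of the selected points $y(x)$. Then $\ell(y(x))\le W\ell(z^i)$ for all $x$ and all $\ell\in\mathcal P(T_i)$. This proves (i).

Define
$$z^*=\frac12\,\mathbb E_\pi y(x)+\frac1{2k}\sum_iz^i,\qquad r_i(x)=\sup\{\ell(y(x)):\ell\in\mathcal P(T_i),\ \ell(z^*)\le1\}.$$
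The choice $\ell=1$ shows that $r_i\ge1$. Since $\ell(y(x))\le2KW\ell(z^*)$ on $\mathcal P(T_i)$, we have $r_i\le2KW$ and $\ell(y(x))\le r_i(x)\ell(z^*)$. So $z^*$ carries $t/r_i$ on $T_i$.

For each $x$, choose any $\ell_x$ admissible in the supremum. Apply Lemma 3.2 to these functions, with evaluation at a point of $F$ as the functional. It selects at most $W$ of them, say $\ell_j$, and
$$\mathbb E_\pi\,\ell_x(y(x))\le\sum_j\ell_j(\mathbb E_\pi y(x))\le2\sum_j\ell_j(z^*)\le2W.$$
Taking the supremum over the choices proves (ii). ∎

We now choose between the two ways by a fair coin at each level. This takes, approximately, the square root of both the accumulated cost and the probability of reaching a given leaf.

**Lemma 3.4.** *There are a random point $Z\in F$ and a number $\Gamma\ge1$ with*
$$\log\Gamma=O\big(D\log W+\log(2KW)\sqrt{D\log W}\big)$$
*such that each leaf $J$ satisfies, with probability at least $K^{-D/2}/4$,*
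$$(\mathbb E_\mu\ell^2)^{1/2}\le\Gamma\,\ell(Z)\quad\text{for all }\ell\in\mathcal P(B_J).\tag{3}$$

*Proof:* Let $\xi_1,\dots,\xi_D\in\{0,1\}$ be independent fair coins.

*Step 1: points for the intervals.* To each interval $J$ of depth $d$ we assign a point $z_J$ and functions $t_J,R_J$ on $\mathcal X$. They depend only on $\xi_1,\dots,\xi_d$, and $z_J$ carries $t_J$ on $\partial J$. At the root, whose boundary is empty, take any point of $F$, with $t=1/2$ and $R=1$.

Let $J$ have depth $d-1$ and children $J_1,\dots,J_k$. Without looking at $\xi_d$, apply Lemma 3.3 with $S=\partial J$, $T_i=\partial J_i$ and $\pi$ proportional to $R_J\mu$. Put $R_{J_i}=R_Jr_i$ for either value of $\xi_d$, and put
$$(z_{J_i},t_{J_i})=\begin{cases}(z^*,\,t_J/r_i)&\text{if }\xi_d=1,\\(z^i,\,t_J/W)&\text{if }\xi_d=0.\end{cases}$$
For every outcome of the coins and every leaf $J$, Lemma 3.3 (ii) gives
$$\mathbb E_\mu R_J\le(2W)^D.\tag{4}$$
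At a leaf, one more use of Lemma 3.3 (i) gives a point $\hat z_J$ that agrees with $z_J$ on $\partial J$ and carries $t_J/W$ on $B_J$.

*Step 2: one global point.* Call the root active. If $\xi_d=1$, all children of each active interval of depth $d-1$ are active. If $\xi_d=0$, one uniformly chosen child of each is active.

Starting from the point of the root, we maintain a point of $F$ that agrees with $z_J$ on $\partial J$ for all active $J$ of the current depth. The active children of $J$ share one assigned point, which agrees with $z_J$ on $\partial J$. Copy its coordinates on $A_J$. By (a) and gluing, we stay in $F$. By (c), the copies do not interfere with each other, and by (b) the invariant holds at the next depth. Finally copy $\hat z_J$ on $A_J$ for each active leaf. The result $Z$ carries $t_J/W$ on $B_J$ for every active leaf $J$.

*Step 3: the probability.* Fix a leaf $J$, and let $r^{(1)},\dots,r^{(D)}$ be the functions $r_i$ along the path to it. Then
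$$t_J(x)\ge\tfrac12W^{-D}R_J(x)^{-1/2}e^{-Y(x)},\qquad Y(x)=\sum_{d=1}^D(\xi_d-\tfrac12)\log r^{(d)}(x).$$
The function $r^{(d)}$ depends only on earlier coins. So $Y(x)$ is a sum of martingale differences, each bounded by $\frac12\log(2KW)$. Put
$$s=\log(2KW)\sqrt{D\log(8W)},\qquad g(x)=\big(8W\,\mathbb E_\xi R_J(x)\big)^{1/2}.$$
For each fixed $x$, Azuma's inequality gives $\Pr(Y(x)>s)\le1/(8W)$, and Markov's inequality gives $\Pr(R_J(x)>g(x)^2)\le1/(8W)$. By (4), $\mathbb E_\mu g^2\le8W(2W)^D$.

The function $g$ is deterministic. Apply Lemma 3.2 to the vectors $(1,x_{B_J})/g(x)$, obtaining at most $W$ points $x^j$. With probability at least $1-\frac14-\frac12=\frac14$, neither bad event occurs for any $x^j$, and at most $D/2$ coins are zero. Given such coins, $J$ is active with probability at least $K^{-D/2}$.

When all this happens, every $x\in\mathcal X$ and $\ell\in\mathcal P(B_J)$ satisfy
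$$\frac{\ell(x)}{g(x)}\le\sum_j\frac{\ell(x^j)}{g(x^j)}\le2W^{D+2}e^s\,\ell(Z).$$
Thus (3) holds with $\Gamma=2W^{D+2}e^s\big(8W(2W)^D\big)^{1/2}$. ∎

### 3.5 Proof of Theorem 2.2 (ii)

Give $\mathbb{R}^n$ the inner product $u^T\Sigma^{-1}v$. The matrix $\Sigma^{-1}=nM$ is $G$-sparse. By (a) and (c), the coordinate subspaces $\mathbb{R}^{A_J}$ of different leaves are therefore orthogonal. Choose an orthonormal basis in each. Call these vectors $f^1,\dots,f^{n'}$, and extend them to an orthonormal basis $f^1,\dots,f^n$. Then $n-n'\le n/\log n$ and $\sum_jf^j(f^j)^T=\Sigma$.

Sample $Z$ from Lemma 3.4. For every leaf that satisfies (3) and has $A_J\ne\emptyset$, independently add $\pm f/\Gamma$, with a fair sign and a uniformly chosen basis vector $f$ of $\mathbb{R}^{A_J}$.

The resulting point lies in $F$. Indeed, a clique $C$ affected by the perturbation of $J$ lies in $B_J$ and is affected by no other perturbation. For $\ell\in\mathcal P(C)$ with gradient $a$, we have
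$$|a^Tf|/\Gamma\le(a^T\Sigma a)^{1/2}/\Gamma=(\operatorname{Var}_\mu\ell)^{1/2}/\Gamma\le\ell(Z).$$
The perturbations are centered given $Z$. Hence the covariance of the point is at least
$$\theta\sum_{j\le n'}f^j(f^j)^T,\qquad\theta=\frac{K^{-D/2}}{4W\Gamma^2}\le1.$$

By Lemma 3.1 (i), the points $\bar z\pm f^j/\sqrt n$ also lie in $F$. The uniform measure on them has covariance $n^{-2}\Sigma$. Mixing the two measures equally gives
$$V(F)\ge2^{-n}\theta^{n'}n^{-2(n-n')}\det\Sigma\ge\left(\frac{\theta}{2e^2}\right)^n\det\Sigma.$$
By (2) and $K\le2n^{1/D}$,
$$\log\lambda(F,G)\le\tfrac14\log n+O\Big(D\log W+\Big(\frac{\log n}{D}+\log W\Big)\sqrt{D\log W}\Big).$$

Note that $\log W=O(\log(w\log n))$. If $\log W>\sqrt{\log n}$, the claim follows from part (i). Otherwise take $D=\lceil(\log n)^{2/3}(\log W)^{-1/3}\rceil$. Then $D\ge\log W$, and the error term is $O((\log n\log W)^{2/3})$. ∎

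## 4 Examples attaining the lower bounds

In each example the variables are split as $x=(v,y)\in\mathbb{R}^{n_0}\times\mathbb{R}^{n_1}$, and $Y$ denotes the index set of $y$. The constraints force $y$ to be close to a low-dimensional subspace. Under a suitable measure, however, no coordinate of $y$ can be predicted linearly from $v$ and a few other coordinates of $y$. A dense ellipsoid can exploit the first fact, while the second obstructs a sparse one. The letters $N$ and $D$ are reused with new meanings.

### 4.1 Two estimates

**Lemma 4.1.** *Let $U\subset\mathbb{R}^{n_1}$ be a subspace of dimension $\kappa n_1$, where $0<\kappa<1$. Suppose that $\|y\|^2\le Rn_1$ and $\operatorname{dist}(y,U)^2\le\delta n_1$ on a convex body $F$. Put $\beta=R^\kappa\delta^{1-\kappa}$. Every ellipsoid $\mathcal E=\mathcal E(z,M)\supset F$ satisfies*
$$\operatorname{loss}(\mathcal E)^{-2n}\le4^n\beta^{n_1}\prod_{i\in Y}(n_1M_{ii}).\tag{5}$$
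*In particular, if $\sum_{i\in Y}M_{ii}\le\sigma^{-2}$, then*
$$\operatorname{loss}(\mathcal E)\ge\tfrac12(\sigma^2/\beta)^{n_1/(2n)}.\tag{6}$$

*Proof:* Let $F_0$ be the projection of $F$ to $v$. Apply Fischer's determinant inequality to the blocks $v$, $U$ and $U^\perp$ of a covariance matrix, and bound the last two determinants through their traces. This gives
$$V(F)\le V(F_0)\left(\frac R\kappa\right)^{\kappa n_1}\left(\frac\delta{1-\kappa}\right)^{(1-\kappa)n_1}\le V(F_0)(2\beta)^{n_1}.$$
The Schur complement of $M_{YY}$ in $M$ is the shape matrix of the projection of $\mathcal E$, which contains $F_0$. Its determinant is thus at most $n_0^{-n_0}/V(F_0)$. Also $\det M_{YY}\le\prod_{i\in Y}M_{ii}$. Now (5) follows from (2) and $n^n\le2^nn_0^{n_0}n_1^{n_1}$. The arithmetic-geometric mean inequality gives (6). ∎

**Lemma 4.2.** *Let $\nu$ be a probability measure on $F$. Suppose that*
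$$\operatorname{Var}_\nu(r^Tx)\ge\sigma^2r_i^2\tag{7}$$
*for every $i\in Y$ and every $r$ with at most $\Delta$ nonzero entries in $Y$. Let $F\subset\mathcal E(z,M)$, and let $S\subset Y$ index the rows of $M_{YY}$ with at most $\Delta$ nonzero entries. Then $\sum_{i\in S}M_{ii}\le\Delta/\sigma^2$.*

*Proof:* For $i\in S$, let $r^i$ be the $i$th column of $M$ divided by $\sqrt{M_{ii}}$. The Gram matrix of the vectors $M^{-1/2}r^i$ has entries $M_{ij}/\sqrt{M_{ii}M_{jj}}\in[-1,1]$, with at most $\Delta$ nonzero entries per row. Its norm is at most $\Delta$, so $\sum_{i\in S}r^i(r^i)^T\preceq\Delta M$. By (7) and (1),
$$\sigma^2\sum_{i\in S}M_{ii}\le\sum_{i\in S}\operatorname{Var}_\nu\big((r^i)^Tx\big)\le\Delta\operatorname{Trace}(M\operatorname{Cov}\nu)\le\Delta.\qquad∎$$

If $Y$ is an independent set of $G$ and (7) holds with $\Delta=1$, it follows that (6) is a lower bound on $\lambda(F,G)$.

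### 4.2 Polytopes with cliques of size three

Take integers $N\ge2$ and $m>B\ge2$, and put $\rho=N^{1/(2B-2)}$. Take $\phi_1,\dots,\phi_m\in\{\pm1\}^B$, with coordinates indexed by $j=0,\dots,B-1$. Let $\phi_0$ be the all-ones vector.

The variables are $s_i,u_i,a_i$ for $i\in[N]$, which belong to $v$, and $y_{ic}$ for $i\in[N]$, $c\in[m]$. With $s_0=0$, we impose
$$s_{i-1}+u_i\le s_i\quad(i\in[N]),\qquad s_N\le N.$$
For each pair $(i,c)$, we also require that some $b\in\mathbb{R}^B_+$ satisfy
$$\sum_j\rho^{-j}b_j\le1,\qquad\sum_j\rho^jb_j\le u_i,\qquad\sum_jb_j=a_i,\qquad|y_{ic}-\phi_c^Tb|\le\rho^{-1/2}.\tag{8}$$
The witness $b$ may depend on $(i,c)$ and is not a variable. Thus (8) is a polyhedral constraint on $(u_i,a_i,y_{ic})$. To reach any dimension $n\ge N(m+3)$, we add to $v$ isolated variables ranging over $[0,1]$.

The constraints imply $u_i\ge0$ and $\sum_iu_i\le N$, and they define a polytope $F$. Taking $0<a_i<u_i<1/2$ and witnesses supported on $j=0$ shows that it has interior. It is sparse for the chordal graph formed by the cliques $\{s_{i-1},s_i,u_i\}$, with $s_0$ omitted, and $\{u_i,a_i,y_{ic}\}$. In this graph $Y$ is independent.

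**Lemma 4.3.** *(i) Lemma 4.1 applies to $F$ with $\beta\le18\rho^{-(1-B/m)}$.*

*(ii) There is a probability measure $\nu$ on $F$ with the following property. If $\alpha$ and $r_{ic}$ are the coefficients of $a_i$ and $y_{ic}$ in $r^Tx$, then*
$$\operatorname{Var}_\nu(r^Tx)\ge\frac1{48B}\Big\|\alpha\phi_0+\sum_cr_{ic}\phi_c\Big\|^2.$$

*Proof:* (i) Let $b,b'$ be witnesses for the same $i$. The positive and negative parts of $b-b'$ have disjoint supports and equal mass, and they are bounded by $b$ and $b'$ respectively. Hence
$$\frac\rho4\|b-b'\|_1^2\le\rho\sum_{j\ne k}b_jb'_k\le\sum_{j,k}(\rho^{j-k}+\rho^{k-j})b_jb'_k\le2u_i.$$
If $b^i$ is a witness for $(i,1)$, it follows that $(y_{ic}-\phi_c^Tb^i)^2\le(2+16u_i)/\rho$ for every $c$. The vectors of the form $(\phi_c^Tb^i)_{i,c}$ lie in a fixed subspace of dimension $NB$. Summing over $i$ and $c$, we can take $\kappa=B/m$ and $\delta=18/\rho$. By Cauchy–Schwarz, $a_i^2\le u_i$, so $y_{ic}^2\le2u_i+2$. We can therefore take $R=4$.

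(ii) Choose $j\in\{0,\dots,B-1\}$ uniformly, and then a uniform subset $T\subset[N]$ of size $\lfloor N\rho^{-2j}\rfloor$. Since $N\rho^{-2j}\ge1$, we have $\Pr(i\in T\mid j)\ge\rho^{-2j}/2$. For $i\in T$, choose $(\theta_i,\eta_i)$ independently and uniformly in the triangle $0\le\theta\le\eta\le1$. Set
$$u_i=\rho^{2j}\eta_i,\qquad a_i=\rho^j\theta_i,\qquad y_{ic}=\phi_c(j)\,a_i.$$
For $i\notin T$, set these variables to zero. Let $s_i=u_1+\dots+u_i$, and set the isolated variables to zero. Witnesses supported on $j$ show that the point is in $F$.

Condition on everything except $\theta_i$. Since $\mathbb E\operatorname{Var}(\theta_i\mid\eta_i)=1/24$, the variance of $r^Tx$ is at least
$$\sum_j\frac1B\cdot\frac{\rho^{-2j}}2\cdot\frac{\rho^{2j}}{24}\Big(\alpha+\sum_cr_{ic}\phi_c(j)\Big)^2.\qquad∎$$

*Proof of Theorem 2.2 (iii):* The loss is always at least 1, so we may assume that $n$ is large. Take
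$$B=2,\qquad\phi_1=\dots=\phi_m=(1,-1),\qquad m=\lceil\log n\rceil,\qquad N=\lfloor n/(m+3)\rfloor.\tag{9}$$
Then $\rho=\sqrt N$ and $n_1/n=1-O(1/\log n)$. By Lemma 4.3 (ii), condition (7) holds with $\Delta=1$ and $\sigma^2=1/48$. Thus (6) gives
$$\lambda(F,G)\ge\tfrac12\big(N^{1/2-1/m}/864\big)^{n_1/(2n)}\ge c\,(n/\log n)^{1/4}.\qquad∎$$

*Proof of Theorem 2.3:* Put $\Delta=8d$ and $m=2B$. We choose $B$ and the sign vectors, depending only on $d$, so that $|\phi_c^T\phi_{c'}|\le B/(2\Delta)$ for all $0\le c<c'\le m$. Random signs achieve this for large $B$, because each pair fails with probability at most $2\exp(-B/(8\Delta^2))$.

The Gram matrix of any $\Delta+1$ or fewer of these vectors has smallest eigenvalue at least $B/2$. By Lemma 4.3 (ii), condition (7) holds with $\sigma^2=1/96$. Take $N=\lfloor n/(m+3)\rfloor$, so that $n_1\ge n/2$ for large $n$.

Let $F\subset\mathcal E(z,M)$, where $M$ has at most $dn$ nonzero entries. The set $S$ of Lemma 4.2 satisfies
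$$|Y\setminus S|\le dn/\Delta\le n_1/4,\qquad\sum_{i\in S}M_{ii}\le96\Delta.$$
The points with $v=0$ and all $y_{ic}=\pm\rho^{-1/2}$ lie in $F$. With independent signs, (1) gives $\sum_{i\in Y}M_{ii}\le\rho$.

Consider the numbers $n_1M_{ii}/(96\Delta)$ for $i\in S$ and $n_1M_{ii}/\rho$ for $i\in Y\setminus S$. Their average is at most 2. Hence $\prod_{i\in Y}(n_1M_{ii})\le(192\Delta\rho^{1/4})^{n_1}$. Since $\beta\le18\rho^{-1/2}$, inequality (5) yields, for large $n$,
$$\operatorname{loss}(\mathcal E(z,M))\ge\tfrac12\big(\rho^{1/4}/(3456\Delta)\big)^{1/4}.$$
Here $\rho$ is of order $n^{1/(2B-2)}$, and $B$ depends only on $d$. ∎

### 4.3 Ellipsoids in the lifted space

Theorem 3.1 of [4] also produces ellipsoids in a space of monomials. Their projections to $\mathbb{R}^n$ can have dense shape matrices, so they need a separate argument.

Let $\psi(x)$ list the monomials of degrees $1,\dots,\omega$ whose variables lie in a clique. A positive semidefinite matrix $\widetilde M$ indexed by these monomials is *admissible* if its entry for two monomials vanishes unless all their variables lie in one clique. This is the class used in [4, Section 3.3].

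**Proposition 4.4.** *Fix $\omega\ge1$, and let $F$ be the polytope with parameters (9). Let $\widetilde M$ be admissible, and suppose that $\{\zeta:(\zeta-\tilde z)^T\widetilde M(\zeta-\tilde z)\le1\}$ contains $\psi(F)$. If its projection to the degree-one coordinates is bounded, that projection has loss at least $c_\omega(n/\log n)^{1/4}$, where $c_\omega>0$ depends only on $\omega$.*

*Proof:* The projection is an ellipsoid $\mathcal E(z,M)$, whose quadratic function is the minimum of the lifted one over the other coordinates. Let $\nu$ be the measure of Lemma 4.3. Let $\mathcal H_i\subset L^2(\nu)$ consist of the polynomials in $(u_i,a_i)$ of degree at most $\omega$.

Write each monomial $f$ involving $y_{ic}$ as $g_f+h_f$, with $g_f\in\mathcal H_i$ and $h_f\perp\mathcal H_i$. In the random vector $\psi(x)$, replace it by $g_f+\epsilon_{ic}h_f$, where the $\epsilon_{ic}$ are independent fair signs. This preserves all means, and all second moments within a clique. The lifted quadratic function therefore still has expectation at most 1. Passing to the degree-one coordinates and averaging over the signs gives
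$$\sum_{i,c}M_{ic,ic}\,\|h_{y_{ic}}\|_{L^2(\nu)}^2\le1.$$

For $g\in\mathcal H_i$, the definition of $\nu$ gives
$$\mathbb E_\nu(y_{ic}-g)^2\ge\tfrac14\sum_{j=0}^1\mathbb E\,p_j(\theta,\eta)^2,\qquad p_j=(-1)^j\theta-\rho^{-j}g(\rho^{2j}\eta,\rho^j\theta),$$
with $(\theta,\eta)$ uniform on the fixed triangle. If $\gamma$ is the coefficient of $a_i$ in $g$, the coefficient of $\theta$ in $p_j$ is $(-1)^j-\gamma$. One of these two numbers has absolute value at least 1. All norms on the bivariate polynomials of degree at most $\omega$ are equivalent. Hence $\|h_{y_{ic}}\|^2\ge\sigma_\omega^2>0$, independently of $n$. Apply (6) as before. ∎

### 4.4 Proof of Theorem 2.2 (iv)

We begin with a small family of norms that together control the Euclidean norm. The counting in the proof is the usual existence argument for dispersers. For a map $f:[H]\to[h]$ and $t\in\mathbb{R}^H$, put
$$\|t\|_f=h^{-1/2}\sum_{a=1}^h\max_{f(i)=a}|t_i|,$$
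where an empty maximum is zero.

**Lemma 4.5.** *Let $q\ge2$ and $k\ge1$ be integers, and let $H=q^k$. There is a list $\mathcal F$ of $k(k+1)$ maps, each with $h\le H$, such that $\|t\|^2\le9q^3\sum_{f\in\mathcal F}\|t\|_f^2$ for all $t\in\mathbb{R}^H$.*

*Proof:* For each $h\in\{1,q,\dots,q^k\}$, choose $k$ independent uniform maps $[H]\to[h]$. A fixed set of size $h$ has an image of size at most $h/(3q)$ under one map with probability at most $2^h(3q)^{-h}$. The probability that this happens for some set and all $k$ maps is at most $H^h(2/(3q))^{kh}=(2/3)^{kh}<1$. For each $h$, fix maps for which it does not happen.

Let $t^*_h$ be the $h$th largest absolute coordinate of $t$. Applying the property to the $h$ largest coordinates gives an $f$ with $\|t\|_f\ge\sqrt h\,t_h^*/(3q)$. Finally, $\|t\|^2\le\sum_hqh\,(t_h^*)^2$, where $h$ runs over $1,q,\dots,q^k$. ∎

*The polytope.* Take the complete $H$-ary tree of depth $D$, with $N=H^D$ leaves. Let $\mathcal J=\mathcal F^D$ and $L=|\mathcal J|=(k(k+1))^D$, and fix $j^0\in\mathcal J$.

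For each nonroot node $\tau$ and each $j=(j_1,\dots,j_D)\in\mathcal J$, introduce a variable $u^j_\tau\ge0$. At the root put $u^j_\tau=1$. At each node $\tau$ of depth $d-1<D$, impose
$$\big\|(u^j_{\tau'})_{\tau'\text{ a child of }\tau}\big\|_{j_d}\le u^j_\tau\qquad(j\in\mathcal J).\tag{10}$$
At each leaf $i$, introduce $a_i^j$ for $j\ne j^0$ and $y_{i1},\dots,y_{im}$. With $a_i^{j^0}=0$, impose
$$0\le y_{ic}-a_i^j\le u_i^j\qquad(c\in[m],\ j\in\mathcal J).\tag{11}$$

There are at most $3NL$ variables $u$ and $a$. They form $v$, padded with isolated variables in $[0,1]$ as before. Constraint (10) gives $u_i^j\le\sqrt N$ at the leaves, so we obtain a polytope $F$. It has interior, since all inequalities are strict when the $u$'s are positive and decrease fast enough along the tree, $a=0$, and the $y$'s are small and positive.

Form one clique from all variables in (10) at each internal node, and one from all variables in (11) for each $(i,c)$. Arrange the cliques of each leaf in a path attached to the clique of its parent. Together with the original tree, this is a tree decomposition. So the graph is chordal, its cliques have size at most $(H+1)L$, and $Y$ is independent.

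*The subspace.* For $t\in\mathbb{R}^N$, define $\|t\|_j$ by applying the norms $j_D,\dots,j_1$ successively from the leaves to the root. Induction on $D$ with Lemma 4.5 gives
$$\|t\|^2\le(9q^3)^D\sum_{j\in\mathcal J}\|t\|_j^2.$$
By (11), $|y_{ic}-y_{i1}|\le u_i^j$ for every $j$. By (10) and monotonicity, the vector $t=(y_{ic}-y_{i1})_i$ has $\|t\|_j\le1$ for every $j$. Hence $\|t\|^2\le Q$, where
$$Q=(9q^3)^DL=9^DLN^{3/k}.$$
Let $U$ consist of the vectors $y$ that do not depend on $c$. Lemma 4.1 applies with $\kappa=1/m$, $\delta=Q/N$ and $R=N$. Thus $\beta\le QN^{2/m-1}$.

*The measure.* Choose $j\in\mathcal J$ uniformly, and set the variables $u^{j'}$ to zero for $j'\ne j$. At depth $d$, where $j_d:[H]\to[h]$, independently choose a uniform value in $[h]$. Each child mapped to that value receives $\sqrt h$ times the value $u^j$ of its parent, and the other children receive zero. Then (10) holds, and $\mathbb E[(u_i^j)^2\mid j]=1$ at each leaf.

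Take independent fair bits $\theta_i$. For all $j'\in\mathcal J$, put
$$b_i^{j'}=\theta_iu_i^{j'},\qquad y_{ic}=b_i^{j^0},\qquad a_i^{j'}=b_i^{j^0}-b_i^{j'}.$$
Then (11) holds. With the isolated variables set to zero, this defines a measure $\nu$ on $F$.

Consider a linear form whose only nonzero coefficient in $Y$ is $r$, at $y_{ic}$. Its terms in $y_{ic}$ and the $a_i^j$ equal $\sum_j\gamma_jb_i^j$, where $\sum_j\gamma_j=r$. Its other terms do not depend on $\theta_i$. Conditioning on everything except $\theta_i$ shows that its variance is at least $\sum_j\gamma_j^2/(4L)\ge r^2/(4L^2)$. So (7) holds with $\Delta=1$ and $\sigma^2=1/(4L^2)$. By (6),
$$\lambda(F,G)\ge\frac12\left(\frac{N^{1-3/k-2/m}}{4\cdot9^DL^3}\right)^{n_1/(2n)}.\tag{12}$$

*The parameters.* Fix $k>3/\varepsilon$. For large $n$, take
$$D=\lceil\sqrt{\log n}\,\rceil,\qquad q=\Big\lfloor\Big(\frac n{5L\log n}\Big)^{1/(kD)}\Big\rfloor,\qquad m=\lfloor n/N\rfloor-3L.$$
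Then $q\to\infty$, and $L$ and $9^D$ are $n^{o(1)}$. Also $N$ lies between $2^{-kD}n/(5L\log n)$ and $n/(5L\log n)$, so $N=n^{1-o(1)}$ and $m\to\infty$. The variables fit into dimension $n$, and $n-n_1\le(3L+1)N=o(n)$.

The right side of (12) is therefore $n^{1/2-3/(2k)-o(1)}$, which exceeds $n^{1/2-\varepsilon}$ for large $n$. Finally, $H\le n^{1/D}$, so $(H+1)L\le\exp(C_\varepsilon\sqrt{\log n})$. ∎

## 5 Concluding discussion

For sparse convex bodies, restricting the shape matrix to the chordal pattern of the constraints has a cost that no relaxation can remove. With bounded cliques of size at least 3, the worst-case loss is $n^{1/4+o(1)}$. The exponent moves from $1/4$ to $1/2$ when $\log w$ is of order $\sqrt{\log n}$. By Lemma 3.1 (ii), an unbounded loss with bounded cliques requires asymmetry.

These results concern ellipsoids in the original variables. Proposition 4.4 covers the projections of lifted ellipsoids of fixed order, but it does not bound the volume of the polynomial sublevel sets that they define.

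Three questions remain open. We have not determined $\Lambda(n,2)$, nor the exponent when $\log w/\sqrt{\log n}$ tends to a positive constant. Also, the exponent in Theorem 2.3 tends to zero as $d$ grows. It is therefore possible that, for bounded cliques, a polylogarithmic number of freely placed entries per variable always gives a constant loss.
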